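# A SHORT PROOF OF THE LOCAL MAXIMUM PRINCIPLE FOR FUNCTIONAL DIFFERENTIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abstract local maximum principle of Colonius and Hinrichsen, including its nondegeneracy criterion, is given a short proof under the original hypotheses. These require Banach spaces, a Fréchet-differentiable cost, continuously differentiable constraints, a uniquely solvable linearized state equation of Fredholm type, a convex control set with interior points, and an attainable subspace which is either the whole terminal space or not dense in it. One successive approximation replaces both the open mapping theorem and the theorem of Lyusternik, and no tangent or dual cones are needed. The necessary and sufficient conditions for linear problems with differentiable convex cost, in particular for Fredholm systems with function space targets, follow when the attainable subspace is closed and a Slater condition holds.

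**Introduction.** Consider a hereditary differential system

$$\dot x(t)=f_1(x_t,u(t),t),\qquad x_t(s)=x(t+s),\quad -h\le s\le 0,$$

which is to be steered at least cost to a prescribed final point $x(t_1)$ or final segment $x_{t_1}$. Colonius and Hinrichsen [3] derive the optimality conditions for both tasks from one abstract theorem [3, Thm. 1.1]. For the second task the terminal constraint takes its values in an infinite dimensional space. The purpose of this paper is to simplify the proof of that theorem without restricting it.

The proof outlined in [3] follows Dubovitskii and Milyutin (cf. [4]). It approximates the cost and the constraints by cones, uses Lyusternik's theorem for the equality constraints, and computes the dual cones. The shortest route known to us for multiplier rules of this generality separates a single convex set in the image space (cf. [8, Chap. 1], [9, Chap. 5]). It still rests on the open mapping theorem and on Lyusternik's theorem. The elementary penalty proofs [1], [6] use compactness in $\mathbb R^n$. The penalty proof in [11] needs Ekeland's principle and a lemma on weak* limits, and assumes a reflexive target space.

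We keep the image space but support the *closure* of the linearized image of a bounded convex set. Baire's theorem alone provides interior points of this closure. If the origin were one of them, the halving argument from the proof of the open mapping theorem, applied directly to the nonlinear map, would produce a cheaper admissible pair. Hence the origin is a boundary point, and a support functional there is the required triple of multipliers.

The individual devices are classical, and only their arrangement is offered as a contribution. The iteration goes back to Banach, Schauder and Graves [5]. Its use on convex sets is found in Robinson [13] and Zowe–Kurcyusz [14], and the convex series argument in Jameson [10]. For the passage from approximate to exact solvability see [2] and [7, § 3.2]; for the principle that a map cannot be open at an optimum see [7, § 8.2.1]. Closest in aim is Magaril-Il'yaev [12], who obtains a Lagrange principle on convex cones from Newton's method and separation.

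In § 1 we prove the abstract principle and compare the proof with the earlier ones. In §§ 2 and 3 we deduce the other two theorems of [3], on linear problems and on Fredholm systems.

**Notation and terminology.** All spaces are real Banach spaces, and products carry the sum norm. We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{Im}$, $\operatorname{Ker}$ for closure, interior, range and kernel. A star marks duals, adjoints and transposes, and $D_1,D_2$ are partial derivatives. Besides the mean value inequality, § 1 uses only the following textbook facts.

- *Baire.* If countably many closed sets cover a Banach space, one of them has interior points.
- *Hahn–Banach.* A nondense subspace is annihilated by a nonzero continuous functional. A closed convex set with interior points has a nonzero continuous support functional at each boundary point.
- *Fredholm alternative.* If $A$ is compact and $\mathrm{Id}-A$ is injective, then $\mathrm{Id}-A$ has a bounded inverse.
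- *Segment principle.* If $S$ is convex, $k\in\operatorname{int}S$ and $0<\theta\le1$, then $\theta k+(1-\theta)\operatorname{cl}S\subset\operatorname{int}S$.

## 1. The local maximum principle.

Let $Q\subset U$, $F_0:X\times U\to\mathbb R$, $F_1:X\times U\to X$ and $F_2:X\to Z$ be given. The abstract control problem reads:

(ACP) Minimize $F_0(x,u)$ subject to $x=F_1(x,u)$, $F_2(x)=0$, $u\in Q$.

For the derivatives at a solution $(x^0,u^0)$ we write

$$\ell=(\ell_1,\ell_2)=DF_0(x^0,u^0),\qquad (A,B)=DF_1(x^0,u^0),\qquad C=DF_2(x^0).$$

**THEOREM 1.1** ([3, Thm. 1.1]). *Let $(x^0,u^0)$ solve* (ACP), *and assume:*

(a) *$F_0$ is Fréchet-differentiable at $(x^0,u^0)$; $F_1$ and $F_2$ are continuously Fréchet-differentiable near $(x^0,u^0)$ and $x^0$, respectively.*

(b) *$A$ is compact and $\operatorname{Ker}(\mathrm{Id}-A)=0$.*

(c) *$\mathcal A:=\{Cx\mid x=Ax+Bu\text{ for some }u\in U\}$ equals $Z$ or is not dense in $Z$.*

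(d) *$Q$ is convex and $\operatorname{int}Q\neq\emptyset$.*

*Then there is a nonzero triple $(\lambda_0,x^*,z^*)\in\mathbb R\times X^*\times Z^*$ with $\lambda_0\ge0$ and*

(i) $x^*=\lambda_0\ell_1+A^*x^*+C^*z^*$,

(ii) $(\lambda_0\ell_2+B^*x^*)(u^0-u)\le0$ *for all $u\in Q$.*

*Every such triple has $\lambda_0>0$ if, in addition,*

(e) *$\tilde x=A\tilde x+B\tilde u$ and $C\tilde x=0$ for some $(\tilde x,\tilde u)$ with $u^0+\tilde u\in\operatorname{int}Q$,*

(f) $\mathcal A=Z$.

*Proof.* By (b), $R:=(\mathrm{Id}-A)^{-1}$ exists and is bounded, and $\mathcal A=\operatorname{Im}CRB$. If $\mathcal A$ is not dense, choose $z^*\ne0$ vanishing on $\mathcal A$. Then $\lambda_0=0$ and $x^*=z^*CR$ satisfy (i) and (ii). By (c) we may therefore assume $\mathcal A=Z$.

*Step 1. A closed convex set.* Define $\Phi$ from $W:=X\times U\times\mathbb R$ to $E:=\mathbb R\times X\times Z$ by

$$\Phi(x,u,r)=\big(\ell(x,u)+r,\ \ F_1(x^0+x,u^0+u)-x^0-x,\ \ F_2(x^0+x)\big).$$

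This map is continuously differentiable near $0$, with $\Phi(0)=0$ and derivative $T:=D\Phi(0)$ given by

$$T(x,u,r)=(\ell(x,u)+r,\ Ax+Bu-x,\ Cx).$$

$T$ is onto: to reach $(s,\xi,z)$, choose $u$ with $CRBu=z+CR\xi$, and put $x=R(Bu-\xi)$, $r=s-\ell(x,u)$. Let

$$M:=X\times(\operatorname{int}Q-u^0)\times(0,\infty),\qquad K:=\{w\in M\mid \|w\|<1\},\qquad P:=\operatorname{cl}T(K).$$

$M$ and $K$ are nonempty, open and convex. Indeed, by the segment principle $\operatorname{cl}M$ contains $X\times(Q-u^0)\times[0,\infty)$, and $K$ contains all small positive multiples of any $w\in M$. In particular $0\in\operatorname{cl}K$ and $0\in P$.

The set $K$ contains a translate of some ball $V$ centered at $0$, and $E=\bigcup_n nT(V)$. By Baire's theorem $\operatorname{cl}T(V)$, and hence $P$, has interior points.

*Step 2. The origin is a boundary point of $P$.* Suppose instead that $P$ contains the closed ball of radius $4\varepsilon>0$ about $0$. Choose $\delta\in(0,1]$ such that $\|D\Phi(w)-T\|\le\varepsilon$ for $\|w\|\le\delta$. Fix $t\in(0,\delta]$ and put $y:=(-2\varepsilon t,0,0)$, $s_n:=2^{-n}t$. We choose $k_1,k_2,\dots\in K$ so that $w_n:=s_1k_1+\dots+s_nk_n$ satisfies

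$$\|y-\Phi(w_n)\|\le2\varepsilon s_n.\tag{1.1}$$

This holds for $w_0=0$. If it holds for $n-1$, then $y-\Phi(w_{n-1})$ has norm at most $4\varepsilon s_n$ and so lies in $s_nP$. Hence there is $k_n\in K$ with

$$\|y-\Phi(w_{n-1})-s_nTk_n\|\le\varepsilon s_n.$$

Since $\|w_{n-1}\|,\|w_n\|\le t\le\delta$, the mean value inequality for $\Phi-T$ gives

$$\|\Phi(w_n)-\Phi(w_{n-1})-s_nTk_n\|\le\varepsilon s_n.$$

These two estimates yield (1.1).

The $w_n$ converge to a point $w=(x,u,r)$ with $\|w\|\le t$ and $\Phi(w)=y$. For $n\ge1$, $w_n$ is a convex combination of $k_1,\dots,k_n$ and $0$ in which $k_1$ has weight $t/2$. It thus lies in the closed set $\frac t2k_1+(1-\frac t2)\operatorname{cl}K$, which is contained in $K$ by the segment principle. So $w\in K$.

Consequently $(x^0+x,u^0+u)$ satisfies all the constraints, and $\ell(x,u)=-2\varepsilon t-r<-2\varepsilon t$. As $\|(x,u)\|\le t$, differentiability of $F_0$ gives

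$$F_0(x^0+x,u^0+u)-F_0(x^0,u^0)\le-2\varepsilon t+o(t).$$

For small $t$ this contradicts optimality.

*Step 3. The multipliers.* By Steps 1 and 2 there is a nonzero $e^*=(\lambda_0,x^*,z^*)\in E^*$ which is nonnegative on $P$. Then $e^*T\ge0$ on $K$, by homogeneity on $M$, and by continuity on $\operatorname{cl}M$. Evaluation at $(x,u-u^0,r)$ gives

$$\lambda_0r+(\lambda_0\ell_1+A^*x^*+C^*z^*-x^*)x+(\lambda_0\ell_2+B^*x^*)(u-u^0)\ge0\tag{1.2}$$

for all $r\ge0$, $x\in X$, $u\in Q$. Varying $r$, $x$, $u$ one at a time from $(0,0,u^0)$, we obtain $\lambda_0\ge0$, (i) and (ii).

*Step 4. Nondegeneracy.* Assume (e) and (f), and let $e^*=(0,x^*,z^*)$ satisfy (i) and (ii). By (1.2), $e^*T\ge0$ on the open set $M$. By (e), $e^*T$ vanishes at $(\tilde x,\tilde u,1)\in M$. Hence $e^*T=0$, and $e^*=0$ because $T$ is onto. $\square$

*Remark* 1.1. In our notation, the short classical proof runs as follows.

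1) The open mapping theorem shows that $T(M)$ is open. It is proved by Baire's theorem and a first iteration.

2) The theorem of Lyusternik–Graves is proved by a second iteration, which uses the open mapping theorem at every step (cf. [7, § 1.2]).

3) If $Th=0$ with $h\in M$, that theorem gives a curve tangent to $h$ on which the equality constraints hold. The curve is shown to respect $Q$ and to lower the cost.

4) The origin is separated from $T(M)$.

The proof above keeps Baire's theorem, one iteration and the separation. The second iteration and the tangent curve disappear. The linear equation never has to be solved exactly in Step 2, since its error is no larger than the error allowed for linearization. The control constraint is respected automatically, since the iterates are convex combinations.

*Remark* 1.2. The existence of nearby solutions in Step 2 cannot be dispensed with, because Theorem 1.1 implies it. Let $G:U\to Z$ be continuously differentiable, with $G(0)=0$, $DG(0)$ onto, and $DG(0)h=0$ for some $h\neq0$. Take $X=U$, $F_1(x,u)=u$, $F_2=G$, and $F_0(x,u)=\varphi(u)$ with $\varphi\in U^*$, $\varphi(h)<0$. Let $Q=\bigcup_{0\le t\le\tau}tV$, where $V$ is any ball about $h$ and $\tau>0$.

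If $0$ were the only zero of $G$ in $Q$, then $(0,0)$ would be optimal, and (e), (f) would hold with $\tilde x=\tilde u=\tau h$. Conditions (i) and (ii) at $u=\tau h$ would give $\varphi(h)\ge0$, which is false. Hence $h$ is a tangent direction of $G^{-1}(0)$. This is the sequential form of Lyusternik's theorem, so citing that theorem would leave the main difficulty out of the proof.

## 2. Linear systems with convex cost.

Now let $A:X\to X$, $B:U\to X$, $C:X\to Z$ be bounded linear operators, let $z\in Z$, and define $\mathcal A$ as before.

(LACP) Minimize $F_0(x,u)$ subject to $x=Ax+Bu$, $Cx=z$, $u\in Q$.

The next result is [3, Thm. 1.2], with a Gâteaux derivative in place of the Fréchet derivative.

**THEOREM 2.1.** *Let $(x^0,u^0)$ satisfy the constraints of* (LACP), *and assume:*

(a) *$F_0$ is convex and has a Gâteaux derivative $\ell=(\ell_1,\ell_2)\in X^*\times U^*$ at $(x^0,u^0)$.*

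(b) *$A$ is compact and $\operatorname{Ker}(\mathrm{Id}-A)=0$.*

(c) *$\mathcal A$ is closed in $Z$.*

(d) *$Q$ is convex.*

(e) *Some $(\tilde x,\tilde u)$ with $\tilde u\in\operatorname{int}Q$ satisfies the constraints.*

*Then $(x^0,u^0)$ is optimal iff there are $x^*\in X^*$, $z^*\in Z^*$ such that*

(i) $x^*=\ell_1+A^*x^*+C^*z^*$,

(ii) $(\ell_2+B^*x^*)(u^0-u)\le0$ *for all $u\in Q$.*

*The conditions remain sufficient if $C^*z^*$ is replaced by any element of $X^*$ vanishing on $\operatorname{Ker}C$.*

*Proof.* The admissible pairs form a convex set. By (a), $(x^0,u^0)$ minimizes $F_0$ on this set iff it minimizes $\ell$ there.

Assume (i) and (ii). For an admissible pair $(x^0+\xi,u^0+v)$ we have $C\xi=0$ and $\xi-A\xi=Bv$. Thus (i) gives $\ell_1\xi=x^*Bv$, and (ii) gives $\ell(\xi,v)=(\ell_2+B^*x^*)v\ge0$. This proves sufficiency and the last assertion.

Conversely, let $(x^0,u^0)$ be optimal and put $R=(\mathrm{Id}-A)^{-1}$. Then $(u^0,u^0)$ solves (ACP) on $U\times U$, with the Banach space $\mathcal A$ as terminal space and with the data

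$$\hat F_0(v,u)=\ell(RBu,u),\qquad \hat F_1(v,u)=u,\qquad \hat F_2(v)=CRB(v-u^0).$$

Assumptions (a)–(f) of Theorem 1.1 hold, with both increments in (e) equal to $\tilde u-u^0$. Normalizing $\lambda_0=1$, we obtain $\zeta\in\mathcal A^*$ such that

$$(\ell_1RB+\ell_2+\zeta CRB)(u^0-u)\le0\qquad\text{for all }u\in Q.$$

Extend $\zeta$ to $z^*\in Z^*$. Then $x^*:=(\ell_1+z^*C)R$ satisfies (i) and (ii). $\square$

## 3. Optimal control of Fredholm systems towards targets in a function space.

Let $I=[t_0,t_1]$, $b\in I$, $1<p<\infty$ and $p^{-1}+q^{-1}=1$. Put $Z=W^{1,p}([b,t_1],\mathbb R^n)$, and identify $Z^*$ with $W^{1,q}$ by

$$\langle\zeta,y\rangle=\zeta(b)\cdot y(b)+\int_b^{t_1}\dot\zeta\cdot\dot y\,dt.$$

*Problem* 3.1. Minimize $\int_If_0(x(t),u(t),t)\,dt$ over $x\in W^{1,p}(I,\mathbb R^n)$ and $u\in Q\subset L_p(I,\mathbb R^r)$, subject to

$$\dot x(t)=\int_I\eta(t,s)\dot x(s)\,ds+\sum_{i=1}^kB_i(t)u(t-h_i)+\int_IB_0(t,s)u(s)\,ds,\qquad x(t_0)=0,\tag{3.1}$$

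$$\Gamma(x|_{[b,t_1]})=z.\tag{3.2}$$

Here $\eta$ is a measurable matrix kernel with $\operatorname{ess\,sup}_t\|\eta(t,\cdot)\|_{L_q}<\infty$, and $B_0,\dots,B_k$ are bounded measurable matrix functions. Further, $h_i\in\mathbb R$, $z\in Z$, and $\Gamma$ is a bounded linear operator on $Z$. Functions on $I$ are extended by zero. This is Problem 3.2 of [3], written in terms of the kernel $\eta$ that appears in [3, Thm. 3.1].

**THEOREM 3.1.** *Let $(x^0,u^0)$ satisfy the constraints of Problem* 3.1, *and assume:*

(a) *$f_0$ is measurable in $t$, and convex and continuously differentiable in $(x,u)$. For each $N>0$ there are $m_1\in L_1$, $m_2\ge0$, $m_3\in L_q$ such that, for $|x|\le N$, all $u$ and a.e. $t$,*

$$|f_0|+|D_1f_0|\le m_1(t)+m_2|u|^p,\qquad |D_2f_0|\le m_3(t)+m_2|u|^{p-1}.$$

(b) *The equation $v(t)=\int_I\eta(t,s)v(s)\,ds$ has only the solution $v=0$ in $L_p$.*

(c) *$\{\Gamma(x|_{[b,t_1]})\mid(x,u)\text{ satisfies (3.1) for some }u\in L_p\}$ is closed in $Z$.*

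(d) *$Q$ is convex.*

(e) *Some $(\tilde x,\tilde u)$ with $\tilde u\in\operatorname{int}Q$ satisfies* (3.1) *and* (3.2).

*Let $\alpha(t)$ and $\beta(t)$ be the values of $D_1f_0$ and $D_2f_0$ at $(x^0(t),u^0(t),t)$. Then $(x^0,u^0)$ is optimal iff there are $\psi,\rho\in L_q(I,\mathbb R^n)$, with $\rho$ equal to a constant $\rho(b)$ on $[t_0,b]$, such that*

$$\psi(t)=\int_t^{t_1}\alpha(s)\,ds+\int_I\eta(s,t)^*\psi(s)\,ds+\rho(t)\quad\text{a.e.},\tag{3.3}$$

$$\int_I\Big(\beta(t)+\sum_{i=1}^kB_i(t+h_i)^*\psi(t+h_i)+\int_IB_0(s,t)^*\psi(s)\,ds\Big)\cdot\big(u^0(t)-u(t)\big)\,dt\le0\quad\text{for all }u\in Q,\tag{3.4}$$

$$\zeta(t):=\rho(b)+\int_b^t\rho(s)\,ds,\quad t\in[b,t_1],\quad\text{annihilates }\operatorname{Ker}\Gamma.\tag{3.5}$$

*Proof.* Take $v=\dot x\in X:=L_p(I,\mathbb R^n)$ as the state, so that $x=Jv$ with $(Jv)(t)=\int_{t_0}^tv$. Let $Av$ be the first term on the right of (3.1) and $Bu$ the remaining terms, and put $Cv=\Gamma(Jv|_{[b,t_1]})$. The problem then has the form (LACP), with convex cost $F_0(v,u)=\int_If_0(Jv,u,t)\,dt$.

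If $v_j\to0$ weakly, then $Av_j\to0$ almost everywhere and boundedly, hence in $L_p$. Since $L_p$ is reflexive, $A$ is compact.

Fix a direction $(v,u)$, and put $g=|u^0|+|u|$ and $N=1+\|x^0\|_\infty+\|Jv\|_\infty$. For step sizes of modulus at most $1$, the difference quotients of the integrand are bounded by the integrable function

$$(m_1+m_2g^p)\|Jv\|_\infty+(m_3+m_2g^{p-1})|u|.$$

Dominated convergence and Fubini's theorem show that $F_0$ has the Gâteaux derivative given by $\ell_1(t)=\int_t^{t_1}\alpha$ and $\ell_2=\beta$, both in $L_q$. Thus Theorem 2.1 applies.

The adjoints of $A$ and $B$ are, by Fubini's theorem and translation, the operators acting on $\psi$ in (3.3) and (3.4). Moreover, if $\rho=\zeta(b)$ on $[t_0,b]$ and $\rho=\dot\zeta$ on $(b,t_1]$, then

$$\int_I\rho\cdot v\,dt=\langle\zeta,Jv|_{[b,t_1]}\rangle\qquad\text{for all }v\in X.\tag{3.6}$$

If $(x^0,u^0)$ is optimal, take $\psi=x^*$ and $\zeta=\Gamma^*z^*$ from Theorem 2.1. Then (3.5) holds, and $\rho=C^*z^*$ by (3.6). So (i) and (ii) become (3.3) and (3.4).

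Conversely, (3.5) and (3.6) show that $\rho$ vanishes on $\operatorname{Ker}C$. Then (3.3) and (3.4) imply optimality by the last assertion of Theorem 2.1. $\square$

*Remark* 3.1. Theorem 3.1 of [3] also assumes $p\ge2$ and that $\Gamma$ has closed range. Its proof appeals to a theorem of Gavurin for the Fréchet-differentiability of the cost. None of these is needed above.
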